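# Bandit Linear Optimization Below $\sqrt{dT}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir showed that the price of bandit information in online linear optimization can be as large as the dimension $d$. We ask how easy a $d$-dimensional domain can be when every bounded linear loss is allowed. The known examples suggest that $\sqrt{dT}$ is a floor for the regret. We refute this with a symmetric convex body whose minimax regret against oblivious adversaries is $\tilde\Theta(d^{1/3}\sqrt T)$. We also prove that every domain has stochastic optimization error $\Omega(d^{1/4}/\sqrt T)$, and we attain this rate up to logarithmic factors. Finally, we show that observing a loss vector is always worth at least about $d^{1/4}$ scalar observations, and that on some domains it is worth no more.

## 1 Introduction

Bandit linear optimization is a game of $T$ rounds, played on a compact set $\mathcal W$ that spans $\mathbb R^d$. An adversary fixes loss vectors $x_1,\ldots,x_T$, subject only to $|\langle x_t,w\rangle|\le1$ for all $w\in\mathcal W$. In round $t$ the player picks $w_t\in\mathcal W$ and sees the single number $\langle x_t,w_t\rangle$. Its regret is
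$$\mathbb E\sum_{t=1}^T\langle x_t,w_t\rangle-\min_{w\in\mathcal W}\sum_{t=1}^T\langle x_t,w\rangle .$$

The ratio between the best regret in this game and the best regret when $x_t$ is revealed is the price of bandit information. Dani, Hayes and Kakade [6] conjectured that it is at most $\sqrt d$. Shamir [17] showed that it can be $d$, and that it depends delicately on the shape of the domain and on its position relative to the origin. Up to logarithmic factors, the following rates are known:

- The regret is at most $d\sqrt T$ on every domain [4]. This is tight for shifted balls and cylinders [17], and for $\ell_p$ balls with $p>2$ [5].
- The regret is $\sqrt{dT}$ on the simplex [3, 17]. The same upper bound holds for $\ell_p$ balls with $p\le2$ [4, 5] and for related curved bodies [13]. Variance-dependent upper and lower bounds for these balls appear in [7].
- If unit Gaussian noise is added to each observation, then every domain requires $\Omega(d/\epsilon^2)$ rounds to find an $\epsilon$-optimal point [15].

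Thus the hardest rate is known, and $\sqrt{dT}$ appears to be the easiest. It is the rate one would expect from $d$ unknowns and one measurement per round. We know of no earlier domain with a smaller rate.

Our main result is that such domains exist. Split $\mathbb R^d$ into $m$ blocks of dimension $k$, and let
$$\mathcal W_{m,k}=\Big\{(w^1,\ldots,w^m):\ \sum_{j=1}^m\|w^j\|_2\le1\Big\}.$$
We determine its minimax regret, up to logarithmic factors, for all $m$, all $k\ge2$ and all $T$. For large $T$ the answer is $\sqrt{(k+m\sqrt k)T}$, whereas running a master algorithm over $m$ ball algorithms [1] leads to $\sqrt{mkT}$. Taking $k=m^2$ gives regret $\tilde\Theta(d^{1/3}\sqrt T)$. Unlike the result for finite loss sets in [17], this holds for arbitrary bounded losses.

Our second contribution is a lower bound valid on all domains. For the error of stochastic optimization, the smallest possible rate is $\tilde\Theta(d^{1/4}/\sqrt T)$. Against an adversary, the easiest domains need $\tilde\Theta(\sqrt d)$ rounds to reach a small constant average regret. We do not determine the smallest regret exponent at long horizons: our results place it between $1/4$ and $1/3$.

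Third, Shamir observed that matching one round of full information can take $d^2$ bandit rounds. We show that the other extreme of this exchange rate is $d^{1/4}$.

### 1.1 Techniques and Main Ideas

The best action in $\mathcal W_{m,k}$ lies in the block whose loss vector has the largest norm, and a norm is cheaper to estimate than a direction. Maiti, Xu and Jamieson [15] used this idea, on a union of balls, to separate adaptive from non-adaptive sampling under additive noise. Their work is the closest to ours. In their model the sample complexity cannot fall below $d/\epsilon^2$. In ours the noise is part of the loss vector and shrinks with the action [17]. The cost of estimating a norm then does not depend on $k$, and the error upper bound follows.

Regret raises two further difficulties. First, exploring in random directions is expensive when the best action gains a lot. We therefore learn a rough direction in each block and play it occasionally. These plays are nearly optimal, and they cancel the leading error of the norm estimate.

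Second, the leading block can change very often, while we can afford to learn accurate directions in only a few blocks at a time. We perturb the estimated norms once, as in [12], and keep a pool of the blocks that are close to the perturbed leader. The pool has logarithmic size. A block must gain a fixed amount on the leader between entering the pool and taking the lead, and this gain pays for learning its direction from scratch. (Small pools of experts also appear in memory-bounded prediction [16].)

For the general lower bound, we put the loss set in John's position and let $\ell$ be the expected dual norm of a Gaussian vector. If $\ell$ is large, a random mean vector is hard to optimize. If $\ell$ is small, the adversary can add enough noise to hide a single contact point. The two bounds are $\ell/\sqrt T$ and $\sqrt d/(\ell\sqrt T)$. This trade-off resembles the one between a norm and its dual in [8].

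## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_*=\max_{w\in\mathcal W}|\langle x,w\rangle|$. A vector is *valid* if $\|x\|_*\le1$, and a distribution is valid if it is supported on valid vectors. On $\mathcal W_{m,k}$ we have $\|x\|_*=\max_j\|x^j\|$.

Let $\mathrm{Reg}_T(\mathcal W)$ be the minimax regret over fixed sequences of valid vectors. In the stochastic setting, the $x_t$ are drawn i.i.d. from a valid distribution with mean $\bar x$, and the player returns a point $\hat w\in\mathcal W$ after $T$ rounds. Its error is $\mathbb E\langle\bar x,\hat w\rangle-\min_{w\in\mathcal W}\langle\bar x,w\rangle$. The minimax error is $\mathrm{Err}_T(\mathcal W)$, or $\mathrm{Err}^{\rm full}_T(\mathcal W)$ when the vectors are revealed. Returning a uniformly chosen play shows that $\mathrm{Reg}_T\ge T\cdot\mathrm{Err}_T$.

The letters $c,C$ denote positive universal constants that may change from line to line. We put $L=\lceil C_0\log(2dT)\rceil$, where the universal constant $C_0$ is large compared with all the others. A tilde hides powers of $L$. "With high probability" (w.h.p.) means with failure probability at most $(2dT)^Ce^{-cL}$. The quantities we average over such failure events are bounded by a fixed polynomial in $dT$, so these events change expectations by at most $1/T$.

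## 3 Expected Error

We start with the error, where the cost of choosing a block and the cost of optimizing inside it simply add.

**Theorem 1.** *For all $m,k,T$, we have $\mathrm{Err}_T(\mathcal W_{m,k})=\tilde O\big(\sqrt{(m+k)/T}\big)$.*

For $m=k=\sqrt d$ this is $\tilde O(d^{1/4}/\sqrt T)$. Divisibility is not an issue, here or below, because smaller blocks can be padded with coordinates of zero loss. No other domain does better, whether or not it is convex or contains the origin.

**Theorem 2.** *There are universal constants $c,d_0>0$ such that every compact $\mathcal W$ spanning $\mathbb R^d$, with $d\ge d_0$, satisfies*
$$\mathrm{Err}_T(\mathcal W)\ge c\min\Big\{1,\frac{d^{1/4}}{\sqrt T}\Big\}\qquad\text{for all }T.$$

In particular, the regret on every such domain is at least $c\min\{T,d^{1/4}\sqrt T\}$. All proofs appear in Sec. 6.

## 4 From Error to Regret

We now allow arbitrary valid loss sequences. Define
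$$\mathcal R(m,k,T)=\min\Big\{T,\ \sqrt{kT}+\min\big\{m^{1/3}T^{2/3},\ m^{1/2}k^{1/4}\sqrt T\big\}\Big\}.$$

**Theorem 3.** *There is a polynomial-time strategy on $\mathcal W_{m,k}$ whose regret on every fixed sequence of valid loss vectors is $\tilde O(\mathcal R(m,k,T))$.*

**Theorem 4.** *Let $k\ge2$. For every strategy on $\mathcal W_{m,k}$, some valid i.i.d. distribution forces expected regret at least $c\,\mathcal R(m,k,T)$.*

For $k=m^2$, so that $d=m^3$, the two theorems give
$$\mathrm{Reg}_T(\mathcal W_{m,m^2})=\tilde\Theta\big(\min\{T,\ d^{1/3}\sqrt T\}\big).$$
The full-information regret on this domain is $\tilde\Theta(\sqrt T)$, by exponential weights over $m$ copies of gradient descent. The price of bandit information is therefore $\tilde\Theta(d^{1/3})$.

For $k=m$, the average regret falls below any fixed $\epsilon>0$ after $\tilde O(\sqrt d)$ rounds. By Thm. 2, this is optimal among all domains when $\epsilon$ is small.

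For $T\ge d^{3/2}$ the rate is $\sqrt{(k+d/\sqrt k)T}$, so no choice of block size improves the exponent $1/3$. The proof of Thm. 3 uses that the losses are fixed in advance, and we make no claim about adversaries that react to the player.

## 5 Scalars versus Vectors

Thm. 2 alone does not bound the price of bandit information from below, since a domain may also be hard with full information. The next theorem rules out domains on which the two kinds of feedback are comparable.

**Theorem 5.** *Let $\mathcal W$ be compact and span $\mathbb R^d$, with $d\ge d_0$. Then for every $n$,*
$$\mathrm{Err}_T(\mathcal W)\ge c\,\mathrm{Err}^{\rm full}_n(\mathcal W)\qquad\text{whenever}\qquad T\le\frac{c\,d^{1/4}}{\sqrt{\log d}}\,n .$$
*Conversely, for infinitely many $d$ there is a convex body on which, for every $n\ge d^{1/4}$, some $T=\tilde O(d^{1/4}n)$ satisfies $\mathrm{Err}_T\le\mathrm{Err}^{\rm full}_n$.*

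## 6 Proofs

In the proofs of Thms. 1, 3 and 4 we negate the loss vectors and maximize gains. With $X_t^j=\sum_{s\le t}x_s^j$, the best fixed action gains $\max_j\|X_T^j\|$.

### 6.1 Proof of Thm. 1

Consider one block and drop its index. To *probe* it, draw $z\in\{-1,1\}^k$ uniformly and play $z/\sqrt k$ in that block. A probe has zero expected gain. If round $t$ is probed with conditional probability $\beta_t>0$, set $\hat x_t=\langle x_t,z\rangle z/\beta_t$ on a probe and $\hat x_t=0$ otherwise. This is an unbiased estimate of $x_t$. Write
$$e_t=\hat x_t-x_t,\qquad\hat X_t=\sum_{s\le t}\hat x_s,\qquad\zeta_t=\hat X_t-X_t,\qquad U_t=\|\hat X_t\|^2-\sum_{s\le t}\|\hat x_s\|^2 .$$
Let $\zeta_t^\parallel$ be the projection of $\zeta_t$ on the span of $X_t$.

**Lemma 1.** *Fix $x_1,\ldots,x_T$ of norm at most $1$. Fix $\beta\in[\frac1{2T},1]$ and let $\nu=\sqrt{T/\beta}$. Each of the following holds w.h.p., at all times $t$ with $\beta_1,\ldots,\beta_t\ge\beta$.*

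*(a) Given predictable vectors $v_s$ and a number $b$, we have $\big|\sum_{\tau<s\le t}\langle e_s,v_s\rangle\big|\le CL\nu b$ whenever $\|v_s\|\le b$ for all $\tau<s\le t$.*

*(b) $\|\zeta_t^\parallel\|\le CL\nu$ and $\|\zeta_t\|\le CL\sqrt k\,\nu$. Moreover,*
$$\big|U_t-\|X_t+\zeta_t^\parallel\|^2\big|\le CL^2\sqrt k\,\nu^2,\qquad\sum_{s\le t}\|\hat x_s\|^2\le CL^2k\nu^2 .$$

*Proof.* For (a), replace $v_s$ by zero when $\|v_s\|>b$ or $\beta_s<\beta$. The variable $\langle x_s,z\rangle\langle v_s,z\rangle$ is a product of two sub-Gaussian variables. Hence, for $p\ge2$, the conditional $p$-th absolute moment of $\langle e_s,v_s\rangle$ is at most $p!(Cb)^p\beta^{1-p}$. Bernstein's inequality for martingales bounds the sum by $Cb(\sqrt{LT/\beta}+L/\beta)\le CL\nu b$. A union bound over $\tau,t$ gives (a).

The first two bounds in (b) follow from (a), applied to the fixed vectors $X_t$ and to the coordinate vectors. For the third, expand
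$$U_t-\|X_t+\zeta_t^\parallel\|^2=2\sum_{s\le t}\langle e_s,\zeta_{s-1}-x_s\rangle-\sum_{s\le t}\|x_s\|^2-\|\zeta_t^\parallel\|^2 ,$$
and use (a) together with $T\le\nu^2$. The fourth follows because $\|\hat X_t\|^2=\|X_t+\zeta_t^\parallel\|^2+\|\zeta_t-\zeta_t^\parallel\|^2$. ∎

Random projections, as in [2], remove the dependence on $k$.

**Lemma 2.** *Let $\beta\in[1/T,1/L]$ and $\nu=\sqrt{T/\beta}$. There is a procedure that uses each round with a fixed probability of at most $L\beta$, has zero expected gain, and outputs after each round a number $S_t\in[0,T]$. W.h.p., $|S_t-\|X_t\||\le L^5\nu$ for all $t$.*

*Proof.* For each integer $0\le i\le\log_2T$, draw a $4^i\times k$ matrix $\Pi_i$ with independent $\mathcal N(0,4^{-i})$ entries. By chi-square tail bounds, w.h.p.
$$\big|\|\Pi_iy\|^2-\|y\|^2\big|\le CL2^{-i}\|y\|^2\qquad\text{for all }i\text{ and all }y\in\{x_t,X_t:t\le T\}.$$
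In each round, probe the sequence $\Pi_ix_t$ with probability $\beta$ for each $i$. This is done by playing the unit vector in direction $\Pi_i^\top z$. Let $U_t^{(i)}$ be the resulting statistic, and put $r=\|X_t\|$. Lemma 1, applied after rescaling by $C\sqrt L$, gives
$$\big|U_t^{(i)}-\|\Pi_iX_t\|^2\big|\le CL^2r\nu+CL^32^i\nu^2 .$$
Since $2r\nu\le2^{-i}r^2+2^i\nu^2$, we get
$$|U_t^{(i)}-r^2|\le L^4\big(2^{-i}r^2+2^i\nu^2\big)\qquad\text{for all }i.\tag{1}$$

Let $S_t$ be the smallest number in $[0,T]$ that satisfies (1) in place of $r$, or $0$ if there is none. Put $M=\max\{r,S_t\}$. If $M\le\nu$ we are done. Otherwise, choose $i$ with $2^i\le M/\nu<2^{i+1}$. Then $M|S_t-r|\le|S_t^2-r^2|\le6L^4M\nu$. ∎

To prove the theorem, we may assume that $T\ge2mL$ and that $T$ is even. During the first $T/2$ rounds, run Lemma 2 on every block with $\beta=1/(mL)$. Then select the block $J$ with the largest estimate. The lemma applies conditionally on the sampled vectors. Summing variances gives $\mathbb E\max_j\|X^j_{T/2}-\frac T2\bar x^j\|\le\sqrt{mT}$, and therefore
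$$\mathbb E\|\bar x^J\|\ge\max_j\|\bar x^j\|-\tilde O(\sqrt{m/T}).$$

In the remaining rounds, always probe block $J$, as in [17, Thm. 1]. The average of the estimates has mean squared error at most $2k/T$. Returning its direction adds at most $2\sqrt{2k/T}$ to the error. ∎

### 6.2 Proof of Thm. 2

To work with bounded noise, we use the Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ bounds total variation, and the Cauchy–Schwarz inequality gives
$$|\mathbb E_Pf-\mathbb E_Qf|\le H(P,Q)\sqrt{2\mathbb E_Pf^2+2\mathbb E_Qf^2}.\tag{2}$$
The following chain rule is known [9, 11], and we include its short proof.

**Lemma 3.** *Let $P,Q$ be the laws of the player's transcript, including its random seed, under two distributions. Let $h_t$ be the Hellinger distance between the two laws of the $t$-th observation given the past. Then $H^2(P,Q)\le10\,\mathbb E_P\sum_th_t^2$.*

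*Proof.* Let $p_t,q_t$ be the densities of the transcript up to time $t$, and let $\lambda_t=\sqrt{q_t/p_t}$. Stop at the first time $\tau$ with $q_\tau>4p_\tau$, or at $T$. Since $\mathbb E_P[\lambda_t\mid\text{past}]=\lambda_{t-1}(1-h_t^2/2)$, the stopped transcripts have squared distance $2-2\mathbb E_P\lambda_\tau\le2\mathbb E_P\sum_th_t^2$. The continuations of a transcript that was stopped early contribute at most $p_\tau+q_\tau\le5(\sqrt{q_\tau}-\sqrt{p_\tau})^2$ to $H^2(P,Q)$. ∎

Call a symmetric random vector $Y$ *smooth* if $H(Y,Y+v)\le C\|v\|$ for all $v$. This holds if the square root of its density has derivative of $L_2$ norm at most $C$ in every unit direction. Suppose $x=\theta+AY$ for a matrix $A$ and a smooth $Y$. Changing $\theta$ to $\theta'$ has the same effect on $\langle x,w\rangle$ as shifting $Y$ by $\langle\theta'-\theta,w\rangle A^\top w/\|A^\top w\|^2$. Hence, with $0/0=0$,
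$$h_t^2\le C\,\frac{\langle\theta-\theta',w_t\rangle^2}{\|A^\top w_t\|^2}.\tag{3}$$

**Symmetric convex domains.** Assume first that $\mathcal W$ is convex and symmetric. By John's theorem, after a linear change of coordinates we have $\|x\|_*\le\|x\|$ for all $x$, and there is a random vector $u$ with $\|u\|=\|u\|_*=1$ and $\mathbb Euu^\top=I/d$. In particular, $\max_{w\in\mathcal W}\|w\|=1$. For $g\sim\mathcal N(0,I)$, let $\ell=\mathbb E\|g\|_*\ge\sqrt{2/\pi}$.

Put $\chi(y)=\min\{1,(3-\|y\|_*/\ell)_+\}$, and let $Y$ have density proportional to $\chi^2$ times the standard Gaussian density. The function $\chi$ is $(1/\ell)$-Lipschitz, and $\mathbb E\chi(g)^2\ge1/2$ by Markov's inequality. Thus $Y$ is smooth. We use $x=\theta+Y/(6\ell)$, which is valid whenever $\|\theta\|_*\le1/2$. We choose $\theta$ in two ways.

First, let $\theta=\pm\epsilon u$ with a uniform sign, and compare it with $\theta=0$. By (3) and Lemma 3, the squared distance between the transcripts, averaged over $u$, is at most $CT\epsilon^2\ell^2/d$. The error $\epsilon(1\pm\langle u,\hat w\rangle)$ lies in $[0,2\epsilon]$, and it averages to $\epsilon$ if the transcript is generated under $\theta=0$. Taking $\epsilon=c\min\{1,\sqrt d/(\ell\sqrt T)\}$ yields
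$$\mathrm{Err}_T\ge c\min\big\{1,\ \sqrt d/(\ell\sqrt T)\big\}.\tag{4}$$

Second, let $\theta=\mu\sigma$, with $\sigma$ uniform on $\{-1,1\}^d$. A random rotation of $\sigma$ is uniform on the sphere of radius $\sqrt d\ge\mathbb E\|g\|$. We may therefore choose the orthonormal basis so that $\ell_1:=\mathbb E\|\sigma\|_*\ge\ell$. Let $H_i$ be the distance between the transcripts before and after flipping $\sigma_i$. By (3) and Lemma 3, $\sum_iH_i^2\le CT\mu^2\ell^2$. By (2),
$$|\mathbb E\langle\sigma,\hat w\rangle|\le\sum_i\sqrt{\mathbb EH_i^2}\sqrt{\mathbb E\hat w_i^2}\le C\mu\ell\sqrt T .$$
Take $\mu=c\min\{1/\ell_1,1/\sqrt T\}$. The average error, $\mu\ell_1+\mu\mathbb E\langle\sigma,\hat w\rangle$, is then at least $\mu\ell_1/2$.

This average includes instances with $\|\theta\|_*>1/2$, on which we extend the strategy arbitrarily. The error is always at most $2\|\theta\|_*$, so these instances contribute at most $4\mu^2\mathbb E\|\sigma\|_*^2$. By Kahane's inequality $\mathbb E\|\sigma\|_*^2\le C\ell_1^2$, this is at most $\mu\ell_1/4$. Hence
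$$\mathrm{Err}_T\ge c\min\big\{1,\ \ell/\sqrt T\big\}.\tag{5}$$
Since $\max\{\ell,\sqrt d/\ell\}\ge d^{1/4}$, the claim follows from (4) and (5).

**General domains.** The body $\mathcal K=\mathrm{conv}(\mathcal W\cup-\mathcal W)$ has the same valid vectors as $\mathcal W$. To optimize over $\mathcal K$, run a strategy for $\mathcal W$ once on $x$ and once on $-x$, obtaining $w'$ and $w''$. Then play $w'$ and $-w''$ for $T$ rounds each, and return the empirically better one. This gives
$$\mathrm{Err}_{4T}(\mathcal K)\le2\,\mathrm{Err}_T(\mathcal W)+2/\sqrt T .$$
For $d\ge d_0$ and $T\ge\sqrt d$, the last term is absorbed by the lower bound for $\mathcal K$. Smaller $T$ follows because $\mathrm{Err}_T$ is non-increasing in $T$. ∎

### 6.3 Proof of Thm. 3

The strategy has two parts. A *scout* uses some of the rounds to assign scores to the blocks. A *tracker* plays the remaining rounds on a small pool of blocks with high scores.

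#### The tracker

The next lemma is a variant, for changing pools, of the switching regret bound of Luo et al. [14]. It uses the potential and the sampling scheme of [4], with fixed-share restarts [10].

**Lemma 4.** *Fix at most $T$ valid gain vectors. Fix nonempty sets $\mathcal A_t$ of at most $L$ blocks, where $\mathcal A_t$ is revealed before round $t$. There is a strategy with the following property. For every partition of the rounds into intervals $I_1,\ldots,I_N$, and all blocks $j_n\in\bigcap_{t\in I_n}\mathcal A_t$, its expected gain is at least*
$$\sum_{n=1}^N\Big\|\sum_{t\in I_n}x_t^{j_n}\Big\|-CNL\sqrt{kT}.$$

*Proof.* Let $\eta=1/\sqrt{kT}$ and $\kappa=4\eta kL$. We may assume $\kappa\le1/2$, since otherwise the claim is trivial.

Let $\omega(y)=\|y\|-\log(1+\|y\|)$. Its gradient is $y/(1+\|y\|)$, and its Hessian is at most $I/(1+\|y\|)$. Therefore, for $\|v\|\le1/2$,
$$\omega(y+v)\le\omega(y)+\langle\nabla\omega(y),v\rangle+\big(1-\|\nabla\omega(y)\|^2\big)\|v\|^2.\tag{6}$$

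We maintain experts, each with a block, a vector $y$ and a weight. Let $\Phi_t$ be their total weight after round $t$, with $\Phi_0=1$. Round $t$ proceeds as follows.

1. Delete the experts whose block is outside $\mathcal A_t$. For each $j\in\mathcal A_t$, add an expert with $y=0$ and weight $\Phi_{t-1}/(LT)$.
2. Let $p_j$ be the fraction of the weight held by block $j$. Let $u^j$ be the weighted average of $\nabla\omega(y)$ over the experts of that block.
3. For each $j\in\mathcal A_t$, play $u^j/\|u^j\|$ in block $j$ with probability $r_j$, and probe block $j$ with probability $b_j$, where
$$r_j=(1-\kappa)p_j\|u^j\|,\qquad b_j=(1-\kappa)p_j(1-\|u^j\|)+\kappa/|\mathcal A_t| .$$
4. Form $\hat x^j$ as in Sec. 6.1. If $r_j<b_j$, set $\hat g^j=\langle\hat x^j,u^j\rangle$. Otherwise, set $\hat g^j=\langle x_t^j,u^j\rangle/r_j$ if $u^j/\|u^j\|$ was selected in step 3, and $\hat g^j=0$ if it was not.
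5. For each expert of block $j$, multiply its weight by
$$\exp\big(\omega(y+\eta\hat x^j)-\omega(y)+\eta\hat g^j-\eta\langle\hat x^j,u^j\rangle\big),$$
and then replace $y$ by $y+\eta\hat x^j$.

Conditionally on the past, $\hat g^j$ has mean $\langle x_t^j,u^j\rangle$ and second moment at most $3/\max\{r_j,b_j\}\le12/p_j$. Also, $\mathbb E\|\hat x^j\|^2\le k/b_j$. Both $\eta\|\hat x^j\|$ and $\eta|\hat g^j|$ are at most $\eta k/b_j\le1/4$.

Write $u=\nabla\omega(y)$. By (6), the exponent in step 5 is at most
$$\alpha=\eta\hat g^j+\eta\langle\hat x^j,u-u^j\rangle+\eta^2(1-\|u\|^2)\|\hat x^j\|^2\le1 .$$
Over the experts of block $j$, the vector $u-u^j$ averages to zero, and $\|u-u^j\|^2+1-\|u\|^2$ averages to $1-\|u^j\|^2\le2(1-\|u^j\|)$. Using $e^\alpha\le1+\alpha+\alpha^2$, we get
$$\log\frac{\Phi_t}{\Phi_{t-1}}\le\frac1T+\sum_{j\in\mathcal A_t}p_j\Big(\eta\hat g^j+3\eta^2(\hat g^j)^2+6\eta^2(1-\|u^j\|)\|\hat x^j\|^2\Big).$$
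The conditional expectation of the right side is at most $1/T+\eta\sum_jp_j\langle x_t^j,u^j\rangle+48\eta^2kL$. The expected gain in the round is $(1-\kappa)\sum_jp_j\langle x_t^j,u^j\rangle$.

For the other direction, consider the expert of block $j_n$ that is created at the start of $I_n$. It survives the whole interval, and its final vector satisfies $\omega(y)\ge\|y\|-\log(1+T)$. The terms $\hat g^j-\langle\hat x^j,u^j\rangle$ have mean zero. By Jensen's inequality, the expected increase of $\log\Phi$ over $I_n$ is at least
$$\eta\Big\|\sum_{t\in I_n}x_t^{j_n}\Big\|-\log\big(LT(1+T)\big).$$
Summing over $n$, comparing the two bounds and dividing by $\eta$ proves the lemma. ∎

#### From scores to gains

In each round, a scout either takes the round or leaves it *free*. It uses only its own randomness and the observations from the rounds it took. It divides time, online, into at most $L$ phases $(t_i,t_{i+1}]$. In phase $i$ it takes each round with conditional probability $\pi_i\le1/2$.

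After each round $t\in[t_i,t_{i+1}]$ it computes scores $S^j_{i,t}$, bounded by a fixed polynomial in $dT$. Write
$$M_{i,t}=\max_jS^j_{i,t},\qquad D_i=M_{i,t_{i+1}}-M_{i,t_i}.$$
We drop $i$ when the phase is fixed. The scores are *$\Delta$-reliable* if the following hold within every phase, for every block $j$:

- **(R1)** $|S_t^j-S_{t-1}^j|\le\Delta$.
- **(R2)** If $\tau<t$ and $S_s^j\ge M_s-L^2\Delta$ for all $\tau\le s<t$, then for some $s\in[\tau,t]$,
$$S_t^j-S_\tau^j\le\|X_s^j-X_\tau^j\|+\|X_t^j-X_s^j\|+\Delta .$$

Reliable scores need not be within $\Delta$ of the true norms. Only their increments matter.

**Lemma 5.** *Suppose that $\Delta\ge L^2\sqrt{kT}$ and that the scores are $\Delta$-reliable w.h.p. Then the free rounds can be played so that their expected total gain is at least $\mathbb E\sum_i(1-\pi_i)D_i-CL^2\Delta$.*

*Proof.* Draw independent exponential variables $\xi_j$ with mean $5\Delta$. Put $\tilde S_t^j=S_t^j+\xi_j$ and $\tilde M_t=\max_j\tilde S_t^j$. Call $j$ *close* at time $t$ if $\tilde S_t^j\ge\tilde M_t-5\Delta$. The pool for round $t+1$ consists of the blocks that are close at time $t$, computed in the phase containing round $t+1$, and truncated to $L$ blocks if necessary. Run the tracker on the free rounds with these pools.

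*The pools are small.* Because the gains are fixed in advance, the scores are independent of the $\xi_j$. Fix a round and suppose $m>L$. Condition on the scores, on which $L$ blocks have the largest perturbed scores, and on the perturbed scores of the other blocks. Let $y$ be the largest of the latter. By memorylessness, each of the top $L$ values independently exceeds $y+5\Delta$ with probability at least $1/e$. If any of them does, at most $L$ blocks are close. So w.h.p. no pool is truncated. Also, w.h.p. $\max_j\xi_j\le5L\Delta$, so every close block satisfies $S_t^j\ge M_t-L^2\Delta$.

*The pools contain a good comparator.* Define the *value* of a piece $(\tau,t]$ with block $j$ as $\|X_t^j-X_\tau^j\|-\Delta$. We cover phase $i$ by pieces, working backwards from $t=t_{i+1}$. Let $j$ maximize $\tilde S_t^j$, and let $\tau\ge t_i$ be the earliest time such that $j$ is close throughout $[\tau,t]$. By (R2), we can split $(\tau,t]$ into at most two pieces with block $j$, of total value at least
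$$\tilde M_t-\tilde S_\tau^j-3\Delta .$$
If $\tau>t_i$, then $j$ was not close at time $\tau-1$, so (R1) gives $\tilde S_\tau^j<\tilde M_\tau-3\Delta$. In this case $\tau<t$, the value is at least $\tilde M_t-\tilde M_\tau$, and we continue from $\tau$. If $\tau=t_i$, the value is at least $\tilde M_t-\tilde M_{t_i}-3\Delta$, and we stop. The sum telescopes. The pieces of phase $i$ thus have total value at least $D_i-CL\Delta$, however many there are.

*Restricting to the free rounds.* For each triple $(j,\tau,t)$, apply Azuma's inequality in the fixed direction of $X_t^j-X_\tau^j$. W.h.p., for every piece in phase $i$, the sum of $x_s^j$ over its free rounds has norm at least $(1-\pi_i)\|X_t^j-X_\tau^j\|-C\sqrt{LT}$.

Now condition on the scout's randomness and on the $\xi_j$. The free rounds, the pools and the pieces are then fixed, so Lemma 4 applies. Each piece costs at most $CL\sqrt{kT}\le(1-\pi_i)\Delta$, and so contributes at least $1-\pi_i$ times its value. Summing over the phases proves the lemma. ∎

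#### A scout for short horizons

Let $\beta=m^{-2/3}T^{-1/3}$, so that $\nu=\sqrt{T/\beta}=m^{1/3}T^{2/3}$. We may assume $mL\beta\le1/2$, since otherwise $T=\tilde O(\nu)$. Use a single phase, and let the scores be the outputs of Lemma 2. By the triangle inequality, they are w.h.p. $\Delta$-reliable for $\Delta=3L^5\nu+L^2\sqrt{kT}$, and $\max_j\|X_T^j\|-\Delta\le D_0\le T$. The scout's own rounds have zero expected gain. By Lemma 5, the regret is at most
$$mL\beta T+CL^2\Delta=\tilde O\big(m^{1/3}T^{2/3}+\sqrt{kT}\big).$$

#### A scout for long horizons

It remains to attain regret $\tilde O(R)$, where $R=\sqrt{(k+m\sqrt k)T}$. We may assume $L^3R\le T$. Set
$$\Delta=L^3R,\qquad a_i=2^i\Delta,\qquad\beta_i=\frac R{ma_i},\qquad\gamma=\frac1{4\sqrt k},\qquad V=L^5\sqrt k\,R .$$
The index $i$ runs from $0$ to the first index $i_{\max}$ with $a_{i_{\max}}\ge T$. With $\nu_i=\sqrt{T/\beta_i}$, we have
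$$\sqrt k\,\nu_i^2/a_i\le R,\qquad1/\beta_i\le2R.\tag{7}$$

For $a>0$, let $\phi_a(r)=\sqrt r$ if $r\ge a^2$, and $\phi_a(r)=(r+a^2)/(2a)$ for all other real $r$. This function is increasing and $\frac1{2a}$-Lipschitz. The function $\psi_a(y)=\phi_a(\|y\|^2)$ is convex and satisfies $\|y\|\le\psi_a(y)\le\max\{\|y\|,a\}$. Its gradient, $y/\max\{\|y\|,a\}$, has norm at most $1$ and is $\frac1a$-Lipschitz.

In round $t$ of phase $i$, let $u_t^j=\nabla\psi_{a_i}(\hat X_{t-1}^j)$, and let $p_t$ be the probability vector defined below. The scout chooses among the following mutually exclusive options, for each block $j$:

- With probability $\beta_i$, probe block $j$.
- With probability $\beta_i$, play $\pm u_t^j$ in block $j$, with a uniform sign.
- With probability $\gamma p_t^j$, play $u_t^j$ in block $j$.

Thus $\pi_i=2m\beta_i+\gamma\le1/2$. The probes define $\hat x_t^j$, $\hat X_t^j$ and $U_t^j$ as in Sec. 6.1. Put $q_t^j=\beta_i+\gamma p_t^j$. Let $\hat g_t^j=\langle x_t^j,u_t^j\rangle/q_t^j$ if one of the last two options was chosen for $j$, and $\hat g_t^j=0$ otherwise. The scores are
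$$S_{i,t}^j=\phi_{a_i}(U_t^j)+K_t^j,\qquad K_t^j=\sum_{s\le t}\big(\hat g_s^j-\langle\hat x_s^j,u_s^j\rangle\big).$$
The sums defining $U_t^j$ and $K_t^j$ include all earlier phases. The vector $p_t$ is given by exponential weights, restarted in each phase:
$$p_t^j\propto\exp(G_{t-1}^j/V),\qquad G_t^j=S_{i,t_i}^j+\sum_{t_i<s\le t}\hat g_s^j .$$
A phase $i<i_{\max}$ ends after its first round with $M_{i,t}\ge4a_i$. The current phase also ends at time $T$.

**Step 1: Expanding the scores.** Fix a phase and a block, and drop their indices. The estimates in Steps 1–3 hold w.h.p., by a union bound over phases, blocks and pairs of times.

Let $v_t=\nabla\psi(X_t)$. For a fixed phase index, this is a deterministic vector parallel to $X_t$. By Lemma 1(b) and (7),
$$|\phi(U_t)-\psi(X_t+\zeta_t^\parallel)|\le CL^2R.\tag{8}$$
Since $\nabla\psi$ is $\frac1a$-Lipschitz and $\|\zeta_t^\parallel\|^2/a\le CL^2R$, it follows that
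$$\big|S_t-\psi(X_t)-\langle v_t,\zeta_t\rangle-K_t\big|\le CL^2R.\tag{9}$$

Put $f_s=\hat g_s-\langle x_s,u_s\rangle$, so that $K_t=\sum_{s\le t}(f_s-\langle e_s,u_s\rangle)$. For a fixed $q\ge c/T$, Bernstein's inequality gives
$$\Big|\sum_{\tau<s\le t}f_s\Big|\le CL\sqrt{T/q}\qquad\text{whenever }q_s\ge q\text{ on }(\tau,t].\tag{10}$$
Take $q=\beta$, and use Lemma 1 and $\nu\le\sqrt{aR}\le aL^{-3/2}$. This gives
$$|K_t|\le a,\qquad|S_t-\psi(X_t)|\le a.\tag{11}$$

Next we compare $S_t$ with $G_t$. Let $Q_t=\sum_{s\le t}\|\hat x_s\|^2$. The two quantities
$$\psi(\hat X_t)-\phi(U_t)\qquad\text{and}\qquad\psi(\hat X_t)-\psi(\hat X_{t_i})-\sum_{t_i<s\le t}\langle\hat x_s,u_s\rangle$$
both lie in $[0,Q_t/(2a)]$. The first does so by the properties of $\phi$, and the second by the convexity and smoothness of $\psi$. Since $S_t-G_t=\phi(U_t)-\phi(U_{t_i})-\sum_{t_i<s\le t}\langle\hat x_s,u_s\rangle$, we obtain
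$$|S_t-G_t|\le Q_t/a\le CL^2\sqrt k\,R\le V.\tag{12}$$

**Step 2: The scores are reliable.** Let $\tau<t$ lie in the phase. By (9), up to an error of $CL^2R$, the increment $S_t-S_\tau$ equals
$$\psi(X_t)-\psi(X_\tau)+\langle v_t-v_\tau,\zeta_\tau\rangle+\sum_{\tau<s\le t}\langle e_s,v_t-v_{s-1}\rangle+\sum_{\tau<s\le t}\langle e_s,v_{s-1}-u_s\rangle+\sum_{\tau<s\le t}f_s .$$
Let $\delta=\max_{\tau\le s\le t}\|v_t-v_s\|$, which is deterministic. By Lemma 1(a), the inner product with $\zeta_\tau$ and the first sum are each at most $CL\nu\delta$ in absolute value. In the second sum, $\|v_{s-1}-u_s\|\le\|\zeta_{s-1}\|/a\le CL\sqrt k\,\nu/a$. By Lemma 1(a) and (7), that sum is at most $CL^2R$ in absolute value. Thus
$$\big|S_t-S_\tau-\psi(X_t)+\psi(X_\tau)\big|\le CL\nu\delta+CL^2R+\Big|\sum_{\tau<s\le t}f_s\Big|.\tag{13}$$
For $\tau=t-1$ we have $\delta\le1/a$ and $|f_t|\le2/\beta\le4R$. As $\psi$ is $1$-Lipschitz, (R1) follows.

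Now assume the hypothesis of (R2). Since $L^2\Delta\le V$, (12) shows that $G_s$ is within $3V$ of the maximum over all blocks for $\tau\le s<t$. Hence $q_s\ge\gamma e^{-3}/m$ on $(\tau,t]$. By (10), the last term of (13) is at most $CL\sqrt{m\sqrt k\,T}\le CLR$.

Let $s$ attain the maximum in the definition of $\delta$. A convex function with $\frac1a$-Lipschitz gradient satisfies
$$\psi(X_s)\ge\psi(X_t)+\langle v_t,X_s-X_t\rangle+\tfrac a2\|v_t-v_s\|^2 .$$
Together with $\psi(X_s)-\psi(X_\tau)\le\|X_s-X_\tau\|$, this gives
$$\psi(X_t)-\psi(X_\tau)\le\|X_s-X_\tau\|+\|X_t-X_s\|-\tfrac a2\delta^2 .$$
Finally, $CL\nu\delta-\frac a2\delta^2\le CL^2\nu^2/a\le CL^2R$. Substituting in (13) proves (R2).

**Step 3: The phases telescope.** Suppose that phase $i$ ends at a time $t<T$, so that $M_{i,t}\ge4a_i$. A block with $U_t^j\ge4a_i^2$ has the same score in phases $i$ and $i+1$. By (11), every other block has score at most $3a_i$ in both. Hence $M_{i+1,t}=M_{i,t}$.

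We start from $M_{0,0}=\Delta/2$. By induction using (R1), phase $i$ starts with a maximum in $[0,4a_i)$ and ends with a maximum of at most $5a_i$. In phase $i_{\max}$ the last bound follows from (11). Writing $M_T$ for the final maximum, we have
$$D_i\le5a_i,\qquad\sum_iD_i=M_T-\Delta/2.\tag{14}$$

Let $j$ maximize $\|X_T^j\|$, and let $w=X_T^j/\|X_T^j\|$, with $w=0$ if $X_T^j=0$. By (8) and $\psi\ge\|\cdot\|$, we have $M_T\ge\langle\hat X_T^j,w\rangle+K_T^j-CL^2R$. Since $\hat X_T^j$ is unbiased and $\mathbb EK_T^j=0$,
$$\mathbb EM_T\ge\max_j\|X_T^j\|-CL^2R.\tag{15}$$

**Step 4: The total gain.** The scout's first two options have zero expected gain, so its rounds gain $\gamma\,\mathbb E\sum_{t,j}p_t^j\hat g_t^j$. By (7), $|\hat g_t^j|\le V$. In round $t$, the potential $V\log\sum_j\exp(G_t^j/V)$ therefore increases by at most
$$\sum_jp_t^j\hat g_t^j+\frac1V\sum_jp_t^j(\hat g_t^j)^2 .$$
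The second term has expectation at most $m/(\gamma V)\le R/T$. By (12), the potential increases by at least $D_i-V-V\log m$ over phase $i$. Since $\gamma V=\tilde O(R)$, the scout's rounds gain at least $\gamma\,\mathbb E\sum_iD_i-\tilde O(R)$.

Adding the gain from Lemma 5, the total expected gain is at least
$$\mathbb E\sum_i(1-2m\beta_i)D_i-\tilde O(R).$$
By (14), $2m\beta_iD_i\le10R$ in each phase. By (14) and (15), the total is then at least $\max_j\|X_T^j\|-\tilde O(R)$.

Choosing the scout with the better bound proves the theorem. Each round takes a number of elementary operations polynomial in $d$ and $T$. ∎

### 6.4 Proof of Thm. 4

The domain $\mathcal W_{m,k}$ is already in the position used in Sec. 6.2, with $u$ a random coordinate vector and $\ell\ge c\sqrt k$. So (5) gives the lower bound $c\min\{T,\sqrt{kT}\}$. It remains to prove the lower bound $cQ$, where
$$Q=\min\big\{T,\ m^{1/3}T^{2/3},\ m^{1/2}k^{1/4}\sqrt T\big\}.$$
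The idea is that the player must try most blocks many times, but cannot afford to learn their directions first.

Suppose that a strategy has expected regret at most $c_0Q$ on every valid distribution. Let $c_1$ be a small constant, and let $c_0$ be small compared with $c_1$. Set
$$\epsilon=c_1Q/T,\qquad\rho^2=c_1\min\{1,d/Q\},\qquad n=T^2/(2Q^2)\le T/2 .$$

Write each block as $w^j=(w_0^j,w_\perp^j)\in\mathbb R\times\mathbb R^{k'}$, with $k'=k-1$. Draw independent uniform vectors $\sigma^j\in\{-1,1\}^{k'}$, and let $v^j=(\sqrt{1-\rho^2},\ \rho\sigma^j/\sqrt{k'})$. The *base* distribution is
$$x^j=\tfrac14v^j+\tfrac16\big(Y_*+Y_0^j,\ Y_\perp^j/\sqrt{k'}\big).$$
All coordinates of $Y$ are independent, with density $\cos^2(\pi y/2)$ on $[-1,1]$, and $Y_*$ is shared by the blocks. The partial derivatives of the root density of $Y$ are orthogonal and have $L_2$ norm $\pi/2$, so $Y$ is smooth. *Alternative $j$* adds $\epsilon$ to $x_0^j$. All these distributions are valid. The denominator in (3) is a constant multiple of
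$$\Gamma(w)=\Big(\sum_jw_0^j\Big)^2+\sum_j(w_0^j)^2+\frac1{k'}\sum_j\|w_\perp^j\|^2 .$$

Under the base distribution, playing $w$ has regret
$$r(w)=\tfrac14\Big(1-\sum_j\langle v^j,w^j\rangle\Big)\ge\tfrac14\sum_j\big(\|w^j\|-\langle v^j,w^j\rangle\big).\tag{16}$$
Call $w$ *far* if $\sum_jw_0^j<1/2$. Far actions have $r(w)\ge1/16$, and all other actions have $\Gamma(w)\ge1/4$. Let $N_j=\sum_t\|w_t^j\|$ and $\bar w^j=\sum_tw_t^j/N_j$, with $\bar w^j=0$ if $N_j=0$. Let $J$ be an independent uniform block.

**Most blocks are tried often.** Under alternative $j$, the regret is at least $\frac\epsilon2(T-N_j)$. Hence $\Pr(N_j<n)\le4c_0/c_1$ under that alternative.

Compare it with the base distribution, stopping the game as soon as $\sum_t\|w_t^j\|$ reaches $n$. By (3), a round contributes at most $C\epsilon^2(w_0^j)^2/\Gamma(w)$ to the bound of Lemma 3. The rounds that are not far contribute at most $C\epsilon^2(n+1)$ in total. A far round contributes at most $C\epsilon^2/m$ on average over $j$, and the expected number of far rounds is at most $16c_0Q$. The average squared distance is thus at most $C\epsilon^2(n+1+Q/m)\le Cc_1^2$. Consequently, $\Pr(N_J\ge n)\ge0.9$ under the base distribution.

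**Their directions remain unknown.** We have
$$\|w_\perp^j\|\le\big\|w^j-\|w^j\|v^j\big\|+\rho\|w^j\|,\qquad\big\|w^j-\|w^j\|v^j\big\|^2\le2\big(\|w^j\|-\langle v^j,w^j\rangle\big).$$
By (16), it follows that $\sum_j\|w_\perp^j\|^2\le16r(w)+2\rho^2$. Summing (3) over the $mk'$ single sign flips, and treating far and other actions separately, gives
$$\frac{C\rho^2\sum_j\|w_\perp^j\|^2}{k'\,\Gamma(w)}\le C\rho^2\Big(r(w)+\frac{\rho^2}k\Big).$$
The squared distances between transcripts therefore sum to at most $C(\rho^2Q+\rho^4T/k)\le Cc_1d$. Here we used that either $T\le m$ or $Q^2\ge mT$.

Since $mk'\ge d/2$, the average total variation distance caused by a sign flip is at most $0.1$. Let $F_j$ be the fraction of indices $i$ with $\sigma_i^j\bar w_{\perp,i}^j\le0$. Then $\mathbb EF_J\ge0.45$, and so $\Pr(F_J\ge0.1)\ge0.35$.

**Conclusion.** With probability at least $1/4$, both $N_J\ge n$ and $F_J\ge0.1$. Since $\|\bar w^j\|\le1$,
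$$1-\langle v^j,\bar w^j\rangle\ge\tfrac12\|v^j-\bar w^j\|^2\ge\tfrac12\rho^2F_j .$$
By (16), the average regret under the base distributions is at least
$$\frac{\rho^2}8\,\mathbb E\sum_jN_jF_j\ge\frac{mn\rho^2}{320}=\frac{c_1}{640}\min\Big\{\frac{mT^2}{Q^2},\frac{mdT^2}{Q^3}\Big\}\ge\frac{c_1Q}{640}.$$
This is a contradiction when $c_0<c_1/640$. ∎

### 6.5 Proof of Thm. 5

Choose valid vectors $y_1,\ldots,y_n$ that maximize $\rho=\mathbb E\|\theta_\sigma\|_*$, where $\theta_\sigma=\frac1n\sum_j\sigma_jy_j$ and $\sigma$ is a uniform sign vector. Minimizing the empirical loss and symmetrizing gives $\mathrm{Err}_n^{\rm full}\le4\rho$. So it suffices to show $\mathrm{Err}_T\ge c\rho$.

If $n\rho^2\le d^{1/4}\sqrt{\log d}$, then $T\le\sqrt d/\rho^2$, and Thm. 2 gives the claim. Assume the opposite, so that $T\log d\le cn^2\rho^2$ and $\rho\ge2/\sqrt n$. Fix $w_0\in\mathcal W$. By the symmetry of $\theta_\sigma$,
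$$-\mathbb E\min_{w\in\mathcal W}\langle\theta_\sigma,w\rangle\ge\tfrac12\mathbb E\max_{w\in\mathcal W}|\langle\theta_\sigma,w-w_0\rangle|\ge\tfrac12\big(\rho-n^{-1/2}\big)\ge\rho/4.\tag{17}$$

Given $\sigma$, let $x=\frac12(\xi y_J+Z)$. Here $J$ is uniform on $\{1,\ldots,n\}$, the scalar $\xi$ has conditional density $\frac12(1+\sigma_J\xi/2)$ on $[-1,1]$, and $Z$ is independent and uniform on the set of valid vectors. This distribution is valid and has mean $\theta_\sigma/12$.

Fix a nonzero action $w$. Rescaling it does not affect the information in the observation, so assume that $\langle Z,w\rangle$ has support $[-1,1]$. Its density is even and log-concave. The density is also at most $d/2$, because the set of valid vectors contains a double cone over its central section.

Let $f_j$ be the density of $\xi\langle y_j,w\rangle+\langle Z,w\rangle$ when $\xi$ is uniform. It is even, log-concave and supported on $[-2,2]$, so $f_j(s)\le\min\{d/2,1/(2|s|)\}$. The density of $2\langle x,w\rangle$ is at least $\frac1{2n}\sum_jf_j$, and flipping $\sigma_j$ changes it by at most $f_j/n$. The squared Hellinger distances for the $n$ flips therefore sum to at most
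$$\frac2n\int\frac{\sum_jf_j^2}{\sum_jf_j}\le\frac2n\int\max_jf_j\le\frac{C\log d}n .$$
By Lemma 3, (2) and the Cauchy–Schwarz inequality, $|\mathbb E\langle\theta_\sigma,\hat w\rangle|\le C\sqrt{T\log d}/n\le\rho/8$. With (17), the average error is at least $\rho/96$.

For the converse, let $d=r^4+r$ for a positive integer $r$, and let
$$\mathcal W=\mathrm{conv}\Big(\big(\mathcal W_{r^2,r^2}\times\{0\}\big)\cup\big(\{0\}\times[-1,1]^r\big)\Big).$$
On the first part, Thm. 1 gives error $\tilde O(r/\sqrt T)$. On the cube, valid losses have $\ell_1$ norm at most $1$, so querying the coordinates in turn gives error $C\sum_i\sqrt{r\,\mathbb Ex_i^2/T}\le Cr/\sqrt T$. Comparing the two candidates as in Sec. 6.2 yields $\mathrm{Err}_T=\tilde O(r/\sqrt T)$.

With full information, let $x$ be plus or minus a uniformly chosen coordinate vector of the cube, where the sign on coordinate $j$ has mean $\epsilon\sigma_j$. Flipping $\sigma_j$ changes the law of $n$ samples by a squared Hellinger distance of at most $Cn\epsilon^2/r$. Taking $\epsilon=c\sqrt{r/n}$ and using (2) gives $\mathrm{Err}_n^{\rm full}\ge c\sqrt{r/n}$ for $n\ge r$. Hence $T=\tilde O(rn)$ bandit rounds suffice, and $r\le d^{1/4}$. ∎
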